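\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\td}{\mathrm{d}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}

\title{Splitting the probability flow ODE on arbitrary data:
total variation convergence without early stopping
and the universal order one half}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Splitting samplers for diffusion models alternate between the flow of the
linear drift and the flow of the score. Their existing analysis requires a
smooth data density. In this paper, we ask what splitting does to an arbitrary
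data distribution when both flows are exact and are run to time zero. We show
that a sampler ending with the score flow always produces a law equivalent to
the data law, however singular that law is. Over all data in $\R^d$ with second
moment at most $d$, its worst-case total variation error after $T$ uniform
steps is $\min\{1,\sqrt{d/T}\}$, up to constants and a factor $\log(2d)$. This
holds whatever the classical order of the scheme. A sampler ending with the
linear flow can have error one for every $T$. Graded grids restore the
classical order under a moment condition alone, and on densities of H\"older
regularity $\beta$ the uniform grid has exact order $(1+\beta)/2$ until the
classical order is reached.
\end{abstract}

\section{Introduction}
\IEEEPARstart{S}{core-based} generative models turn noise into data by
reversing a diffusion, often through the probability flow ordinary
differential equation (PF-ODE) \cite{Song}. The data of interest may lie on a
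manifold, a finite set or a fractal. The score then blows up at the end of the
sampling interval, where the fine structure of the sample is formed.

Convergence theory usually avoids this singularity by stopping at a time
$\delta>0$ and comparing the output with the noised data. In this sense,
Benton et al.\ \cite{Benton} obtain nearly linear dependence on the dimension
$d$ for stochastic samplers. For the PF-ODE, Li et al.\ reach total variation
(TV) accuracy $\varepsilon$ with $\tilde O(d/\varepsilon)$ first-order steps
\cite{Li24} or $\tilde O(d^{1+2/K}\varepsilon^{-1/K})$ steps of order $K$
\cite{Li25}. More recent stochastic samplers need
$\tilde O(d/\sqrt\varepsilon)$ score evaluations \cite{Jain}, or
$\tilde O(d)$ \cite{CCDR} and even $\tilde O(\sqrt d)$ \cite{Settling} at high
accuracy. These bounds deteriorate as $\delta\to0$, and the noised target is at
TV distance one from singular data. The zero-noise limit has been studied for
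exact trajectories by Wan et al.\ \cite{Wan}, and for numerical samplers in
Wasserstein distance by Zhang \cite{Zhang}.

The work closest to ours is that of Liu, Liu and Gu \cite{LLG}. They split the
PF-ODE into its linear part and its score part, and compose the two flows to
form schemes of any order. For Strang splitting with a midpoint solver for the
score flow, they state a discretization error $\tilde O(d/T^2)$ after $T$
uniform steps. Their hypotheses include smooth, Lipschitz scores up to time
zero, as well as bounds on the score and the tails of the numerical density.

The construction raises a question that is specific to splitting. The score
flow contains the whole singularity of the PF-ODE, and the linear flow is just
a dilation. Does their composition converge for data with no regularity at all,
and at what order? TV convergence may seem too much to hope for, since an
arbitrarily small dilation can make a measure singular to itself.

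In this paper, we show that it does hold, and we determine the rate. Let $\mu$
be the data law, and let $\nu_T$ be the output of a splitting scheme with exact
flows, with its very last dilation omitted if it has one. Then $\nu_T$ and $\mu$
have the same null sets, even for $T=1$ (Theorem~\ref{thm:class}). Our main
result (Theorems~\ref{thm:upper} and~\ref{thm:lower}) is that, for every scheme
and all $T\ge T_0$,
\begin{equation}\label{eq:main}
c\min\Bigl\{1,\sqrt{d/T}\Bigr\}
\le\sup_{\mu:\ \int\|y\|^2\td\mu\le d}\TV(\nu_T,\mu)
\le C\log(2d)\sqrt{d/T},
\end{equation}
where $c,C,T_0$ depend only on the coefficients of the scheme. The omission
matters: with its last half step, the Strang ordering of \cite{LLG} has error
one on a sphere. We also prove that a graded grid gives the error
$O(d^{K+1/2}/T^K)$ for a scheme of order $K$, again without smoothness or early
stopping. Finally, we find the exact order on H\"older densities. In
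particular, a Lipschitz score guarantees Strang splitting no more than order
$3/2$.

Two observations drive the proofs. First, the score flow transports an explicit
tilt of the noised marginals exactly. Second, the first-order effect of a
dilation on the density has a quadratic variation bound along the
\emph{deterministic} trajectories, with no loss in the dimension. This resembles
the half derivative in time enjoyed by weak solutions of parabolic equations
\cite{Lions}. Here uniform ellipticity is replaced by a Lipschitz bound on the
forward flow, obtained from a one-sided Hessian bound as in Kim and Milman
\cite{KM}. We also use the $L^1$ stability of the continuity equation, as in
\cite{LLG}, and local expansions on the exact solution in the spirit of
\cite{JL}. Order reduction for splitting is known in other settings, such as
boundary value problems \cite{EO} and quantum dynamics with Coulomb potentials
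\cite{Burgarth}.

To our knowledge, \eqref{eq:main} is the first TV rate for a time-stepping
approximation of the PF-ODE that is measured against an arbitrary data law
itself. It concerns the splitting error: $T$ counts steps made of exact flows,
so it is not a bound on the number of score evaluations.

\section{Diffusion Probabilistic Models}
Let $\mu$ be a probability measure on $\R^d$ with finite second moment. We use
the variance-preserving process with a constant schedule,
\[
x_t=\alpha_tY+\sigma_t\xi,\qquad \alpha_t=e^{-t},\qquad \sigma_t^2=1-e^{-2t},
\]
where $Y\sim\mu$ and $\xi\sim\mathcal N(0,I)$ are independent. Note that
$\sigma_t^2\asymp t$ on $(0,2]$. For $t>0$, the density $q_t$ of $x_t$ is
smooth and positive, and $\partial_tq=\nabla\cdot(xq)+\Delta q$. With the score
$s=\nabla\log q_t$, the PF-ODE is
\begin{equation}\label{eq:pf}
\dot x=v(x,t):=-x-s(x,t),\qquad\text{and}\qquad
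\partial_tq+\nabla\cdot(qv)=0 .
\end{equation}

Write $\langle\cdot\rangle$ and $\Cov$ for the expectation and covariance under
the posterior law of $Y$ given $x_t=x$, and put
\[
Z=(x-\alpha_tY)/\sigma_t,\qquad U=\alpha_tY/\sigma_t .
\]
The posterior is proportional to $e^{-\|Z\|^2/2}\mu(\td y)$. When $x\sim q_t$,
the vector $Z$ is standard Gaussian and independent of $Y$. Differentiation
gives the Tweedie formulas
\begin{equation}\label{eq:tweedie}
s=-\frac{\langle Z\rangle}{\sigma_t},\qquad
\nabla s=\frac{\Cov(Z)-I}{\sigma_t^2}\succeq-\frac{I}{\sigma_t^2},\qquad
\frac{\Delta q}{q}=\frac{\langle\|Z\|^2-d\rangle}{\sigma_t^2}.
\end{equation}
The posterior weight decreases with $\|Z\|$, so
$\langle\|Z\|^2\rangle\le\int\|Z\|^2\td\mu$. Hence $s$ grows at most linearly in
$x$, locally uniformly in $t>0$. For $t,u>0$, the flow $\Phi_{t,u}$ of
\eqref{eq:pf} and the flow $S_{t,u}$ of $\dot x=-s(x,t)$, both from time $t$ to
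time $u$, are therefore diffeomorphisms of $\R^d$. We call $S$ the
\emph{score flow}.

\section{Formulation of Samplers}
\subsection{Splitting schemes}
Backward in time, the linear part of \eqref{eq:pf} acts by dilations
$x\mapsto e^ax$. A \emph{scheme} consists of real numbers $a_0,\dots,a_m$ with
sum one and nodes
\[
c_0=1,\qquad c_1,\dots,c_{m-1}\in(0,1],\qquad c_m=0 .
\]
Its step from time $t+h$ to time $t$ is the composition
\begin{equation}\label{eq:step}
\Psi_{t,h}=e^{a_mh}\,S_{t+c_{m-1}h,\,t+c_mh}\;e^{a_{m-1}h}\cdots
e^{a_1h}\,S_{t+c_0h,\,t+c_1h}\;e^{a_0h}.
\end{equation}
The lengths $b_i=c_{i-1}-c_i$ may be negative. The nodes stay inside the step
because there is no score at negative times. The scheme has \emph{order} $K$ if
\[
e^{a_mh\mathsf X}e^{b_mh\mathsf Y}\cdots e^{b_1h\mathsf Y}e^{a_0h\mathsf X}
=e^{h(\mathsf X+\mathsf Y)}+O(h^{K+1})
\]
as formal series in noncommuting variables. Every scheme has order one. The
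Strang splitting of \cite{LLG} is $a=(\frac12,\frac12)$, and the opposite Strang
ordering is $a=(0,1,0)$, $c_1=\frac12$. Suzuki's fivefold compositions
\cite{Suzuki} of the latter give schemes of every even order with $a_m=0$.

Take a grid $0=t_0<\dots<t_T=1$ and put $h_n=t_{n+1}-t_n$. Unless stated
otherwise, the grid is uniform and $h=1/T$. As in the analysis of \cite{LLG},
we start from $q_1$; another start adds at most its TV distance from $q_1$. Let
$\nu_T$ be the law after the last score flow, and let
\[
\bar\nu_T=(e^{a_mh_0})_\#\nu_T
\]
be the law after the last dilation. The two agree when $a_m=0$.

\subsection{The last score flow}
The last score flow ends at the singular time, so we must show that it is
defined. It turns out to land on the measure class of the data without any help
from the linear drift.

\begin{theorem}\label{thm:class}
Let $0<u\le1$. The limit $S_{u,0}(x)=\lim_{t\downarrow0}S_{u,t}(x)$ exists for
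almost every $x$, and
\begin{equation}\label{eq:tilt}
(S_{u,0})_\#\bigl(e^{\|x\|^2/2-ud}\,q_u\bigr)=e^{\|x\|^2/2}\mu .
\end{equation}
Consequently, $\nu_T$ and $\mu$ are mutually absolutely continuous for every
scheme and every grid.
\end{theorem}

\begin{proof}
Put $\pi_t=e^{\|x\|^2/2-td}q_t$. Both $\partial_t\pi_t$ and
$\nabla\cdot(\pi_ts)$ equal $e^{\|x\|^2/2-td}(\Delta q+x\cdot\nabla q)$, so
$(S_{u,t})_\#\pi_u=\pi_t$ for $t>0$. Let $\Pi$ be the $\sigma$-finite measure
that $\pi_u$ induces on the trajectories $X_t=S_{u,t}(x)$, and let $B_\lambda$
be the centered ball of radius $\lambda\ge1$. Since
$\E_{q_t}\|s\|\le\sqrt d/\sigma_t$,
\begin{equation}\label{eq:length}
\int\!\!\int_0^u\|\dot X_t\|\mathbf 1_{B_{2\lambda}}(X_t)\,\td t\,\td\Pi
\le e^{2\lambda^2}\int_0^u\frac{\sqrt d}{\sigma_t}\,\td t<\infty .
\end{equation}
Thus almost every trajectory has finite length in every ball. It either
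converges or escapes to infinity.

To exclude escape, draw $X_u$ from $q_u$, and let $p_\delta$ be the density of
$X_\delta$ for some $\delta\in(0,u)$. The event
\[
H_\lambda=\{X_\delta\in B_\lambda,\
p_\delta(X_\delta)\le e^{\lambda^2}\pi_\delta(X_\delta)\}
\]
has probability tending to one as $\lambda\to\infty$. Let $H_{\lambda,t}$ be
the part of it on which the trajectory stays in $B_{2\lambda}$ during
$[t,\delta]$. The law of $X_t$ restricted to $H_{\lambda,t}$ is at most
$e^{3\lambda^2}q_t$. Since $\E_{q_t}e^{\|\langle Z\rangle\|^2/4}\le2^{d/2}$,
Jensen's inequality gives
\[
\E\bigl[\|\langle Z\rangle\|^2\mathbf 1_{H_{\lambda,t}}\bigr]
\le4\log\bigl(1+2^{d/2}e^{3\lambda^2}\bigr)\le C(d+\lambda^2).
\]
An escaping trajectory in $H_\lambda$ travels a distance at least $\lambda$
before it first leaves $B_{2\lambda}$. By Markov's inequality, escape has
probability at most
$\mathbb P(H_\lambda^c)+C(1+\sqrt d/\lambda)\sqrt\delta$. Letting
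$\lambda\to\infty$ and then $\delta\to0$ shows that this probability is zero.

Now let $f$ be continuous and supported in $B_\lambda$. The trajectories that
meet $B_\lambda$ have finite $\Pi$-measure. Indeed, each one either starts in
$B_{2\lambda}$ or has length at least $\lambda$ there, and \eqref{eq:length}
applies. Dominated convergence yields
\[
\int f(X_0)\,\td\Pi=\lim_{t\downarrow0}\int f\pi_t\,\td x
=\int fe^{\|x\|^2/2}\,\td\mu,
\]
which is \eqref{eq:tilt}. Finally, the sampler enters its last score flow with
a positive density, which has the same null sets as $\pi_u$.
\end{proof}

\section{Error Analysis}
In this section, we prove two bounds on the error of one step. The first uses
the order of the scheme. The second uses only consistency, but has better
dependence on the dimension.

\subsection{Setting and assumptions}
Our main bound needs only a normalization of the data.

\begin{assumption}\label{ass}
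The data law satisfies $\E\|Y\|^2\le d$.
\end{assumption}

Unless stated otherwise, $c,C>0$ depend only on the scheme. We write
$\|\cdot\|_t$ for the norm of $L^2(q_t)$. For $t>0$, the local error is
\[
\cE(t,h)=\|(\Psi_{t,h})_\#q_{t+h}-q_t\|_{L^1}.
\]
For $t=0$, we omit the last dilation and let $\cE(0,h)$ be twice the TV distance
from $\mu$. Since push-forwards contract TV distance,
\begin{equation}\label{eq:tele}
2\,\TV(\nu_T,\mu)\le\sum_{n=0}^{T-1}\cE(t_n,h_n).
\end{equation}

\subsection{Continuity equation and residuals}
The sampler is the flow of
\begin{equation}\label{eq:path}
\td x=v(x,t)\,\td t+x\,\td\theta
\end{equation}
along a polygonal path $\tau\mapsto(t,\theta)$. A dilation by $e^a$ keeps $t$
fixed and increases $\theta$ by $a$. A score flow has $\td\theta=\td t$. The
offset $\theta$ vanishes at both ends of a complete step, and within a step
\begin{equation}\label{eq:var}
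|\theta|\le Ch,\qquad\int\bigl(|\td t|+|\td\theta|\bigr)\le Ch .
\end{equation}
We write $\dot t,\dot\theta$ for derivatives in $\tau$. For a continuous,
piecewise smooth family of functions $p_\tau(x)$, not necessarily positive,
define the residual
\[
\cR_\tau=\partial_\tau p_\tau
+\nabla\cdot\bigl(p_\tau(v\dot t+x\dot\theta)\bigr).
\]

\begin{lemma}\label{lem:duhamel}
Consider a piece $[\tau_0,\tau_1]$ of the path on which $s$ is smooth with at
most linear growth. Let $\Xi_\tau$ be the flow of \eqref{eq:path} from $\tau$ to
$\tau_1$. If $p_{\tau_0}$ and $\cR$ are integrable, then for bounded $f$,
\[
\int f\,\bigl(p_{\tau_1}-(\Xi_{\tau_0})_\#p_{\tau_0}\bigr)\td x
=\int_{\tau_0}^{\tau_1}\!\!\int(f\circ\Xi_\tau)\,\cR_\tau\,\td x\,\td\tau .
\]
In particular, $\|p_{\tau_1}-(\Xi_{\tau_0})_\#p_{\tau_0}\|_{L^1}
\le\int\|\cR_\tau\|_{L^1}\td\tau$.
\end{lemma}

\begin{proof}
Let $X_\tau$ be the flow started at $\tau_0$. By Liouville's formula, the
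derivative of $p_\tau(X_\tau)\det\nabla X_\tau$ is
$\cR_\tau(X_\tau)\det\nabla X_\tau$. Multiply by $f(X_{\tau_1})$, integrate and
change variables.
\end{proof}

We mostly take $p_\tau=R\,q_t$ with a trial ratio $R=R(\tau,x,t)$. By
\eqref{eq:pf},
\begin{equation}\label{eq:res}
\cR=q_t\bigl(\partial_\tau R+\dot t\,\sD R-\dot\theta\,\sA R\bigr),\qquad
\sD=\partial_t+v\cdot\nabla,\qquad
\sA R=-\frac{\nabla\cdot(xRq)}{q}=\varphi R-x\cdot\nabla R .
\end{equation}
Here $\varphi=\sA1=-d-x\cdot s$. Since $x/\sigma_t=Z+U$, we have
$\varphi=\langle G\rangle$ with $G=\|Z\|^2-d+Z\cdot U$. Under
Assumption~\ref{ass},
\begin{equation}\label{eq:phi}
\|\varphi_t\|_t^2\le\E G^2=2d+\E\|U\|^2\le Cd/t,\qquad 0<t\le2 .
\end{equation}

\subsection{Local truncation error}
Let $\Gamma_j(t)$ be the largest $L^1(q_t)$ norm of $\mathsf W1$ over the words
$\mathsf W$ of length $j$ in $\sA$ and $\sD$.

\begin{lemma}\label{lem:local}
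For a scheme of order $K$, an integer $0\le j\le K$ and $t>0$,
\[
\cE(t,h)\le Ch^j\Bigl(\int_t^{t+h}\Gamma_{j+1}(r)\,\td r
+h\sum_{i=0}^m\Gamma_{j+1}(t+c_ih)\Bigr).
\]
The bound also holds for $t=0$, without the term $i=m$, in two cases: if $j=0$,
or if $a_m=0$ and $\Gamma_1,\dots,\Gamma_j$ are bounded near zero.
\end{lemma}

\begin{proof}
Put $\sB=\sD-\sA$. By \eqref{eq:res}, the residual is
$q_t(\partial_aR-\sA R)$ along a dilation with parameter $a$, and
$q_t(\partial_bR-\sB R)$ along a score flow with elapsed backward time $b$. At
each point of the step, form the formal product
$\cdots e^{b_1h\sB}e^{a_0h\sA}1$ of the substeps performed so far, including the
unfinished one. Let $R$ be its truncation to words of length at most $j$.

Initially $R=1$. At the end, $R$ is the truncation of $e^{h\sD}1=1$ by the order
conditions. In between, everything in the residual cancels except $\sA$ or
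$\sB$ applied to the words of length $j$. Its $L^1$ norm is therefore at most
$Ch^j\Gamma_{j+1}$ at the current time, and Lemma~\ref{lem:duhamel} gives the
bound.

For $t=0$, stop the last score flow at a time $\delta>0$. If $j=0$, then $R=1$
there. In the second case,
$\|R-1\|_{L^1(q_\delta)}\le C\delta\max_{1\le i\le j}\Gamma_i(\delta)\to0$. Let
$\delta\to0$, using Theorem~\ref{thm:class} and the lower semicontinuity of TV
distance under weak convergence.
\end{proof}

The quantities $\Gamma_j$ involve only the exact marginals, and moments of the
data suffice to control them.

\begin{lemma}\label{lem:gamma}
Under Assumption~\ref{ass}, for $j=1,2$ and $0<t\le1$,
\[
\Gamma_j(t)\le C(d/t)^{j-1/2}.
\]
The same holds for any $j$ if $(\E\|Y\|^{2j})^{1/(2j)}\le\kappa\sqrt d$, with
$C$ depending on $j$ and $\kappa$.
\end{lemma}

\begin{proof}
Since $\sD1=0$, only words whose first letter applied is $\sA$ matter. The case
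$j=1$ is \eqref{eq:phi}. At fixed $Y$, direct computation gives
\begin{equation}\label{eq:rules}
(x\cdot\nabla)Z=Z+U,\quad(x\cdot\nabla)U=0,\quad
\sigma_t^2\,\sD Z=\langle Z\rangle-Z,\quad\sigma_t^2\,\sD U=-U .
\end{equation}
For either derivation $V\in\{x\cdot\nabla,\sD\}$, we have
$V\langle F\rangle=\langle VF\rangle-\Cov(F,Z\cdot VZ)$. Hence
\begin{align*}
\sA\varphi&=\bigl\langle G^2-(2Z+U)\cdot(Z+U)\bigr\rangle,\\
\sigma_t^2\,\sD\varphi&=\bigl\langle(2Z+U)\cdot(\langle Z\rangle-Z)-Z\cdot U
\bigr\rangle+\Cov\bigl(G,\,Z\cdot(Z-\langle Z\rangle)\bigr).
\end{align*}
By Cauchy--Schwarz, \eqref{eq:phi} and $\E\|Z\|^4\le3d^2$, their $L^1(q_t)$
norms are at most $Cd/t$ and $Cd\sqrt{d/t}$. This proves the case $j=2$.

For general $j$, take conditionally independent posterior copies
$(Z_i,U_i,G_i)$. Consider monomials in the following factors, and define the
size of a monomial as the product of the sizes of its factors:
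\[
\begin{array}{c|ccccc}
\text{factor}&G_i&Z_i\cdot Z_l&Z_i\cdot U_l&U_i\cdot U_l&\sigma_t^{-2}\\\hline
\text{size}&\sqrt{d/t}&d&d/\sqrt t&d/t&1/t
\end{array}
\]
Apply $\sA$ or $\sD$ to the posterior mean of a monomial. By \eqref{eq:rules}
and $\sD\sigma_t^{-2}=2\sigma_t^{-2}-2\sigma_t^{-4}$, differentiating a factor
does not increase the number of random factors, and multiplies the size by at
most $d/t$. Differentiating the posterior weights, or multiplying by $\varphi$,
adds one factor $G_i$ or $\sigma_t^{-2}Z_i\cdot Z_l$. Thus a word of length $j$
gives a combination, with coefficients independent of $d$ and $t$, of monomials
with at most $j$ random factors and size at most $(d/t)^{j-1/2}$. Each random
factor has $L^j$ norm at most $C$ times its size. H\"older's inequality
completes the proof.
\end{proof}

\subsection{Time regularity along the probability flow}
Lemmas~\ref{lem:local} and~\ref{lem:gamma} alone give the global error
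$O(d/\sqrt T)$. The extra factor $\sqrt d$ comes from differentiating $\varphi$
in time. We avoid it by estimating increments of $\varphi$ through the energy
\[
Q(t)=\|\nabla\varphi_t\|_t^2 .
\]

\begin{lemma}\label{lem:qv}
Under Assumption~\ref{ass}, $\int_t^2Q(r)\,\td r\le Cd/t$ for $0<t<2$.
Moreover, let $t<u\le\min\{3t,2\}$ satisfy $Q(u)<\infty$, and put
$g_r=\varphi_u\circ\Phi_{r,u}$. Then, for $t\le r\le u$,
\[
\|\nabla g_r\|_r^2\le3Q(u),\qquad
\|\varphi_r-g_r\|_r\le C\Bigl(\int_t^uQ+(u-t)Q(u)\Bigr)^{1/2}
+C\sqrt d\,\frac{u-t}{t}.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:tweedie},
$\nabla v\preceq(\sigma_r^{-2}-1)I=(\partial_r\log\sigma_r)I$. Hence the forward
flow $\Phi_{r,u}$ has Lipschitz constant at most $\sigma_u/\sigma_r\le\sqrt3$.
It maps $q_r$ to $q_u$, so $\|\nabla g_r\|_r^2\le3Q(u)$ and
$\|g_r\|_r=\|\varphi_u\|_u$. Also $\sD g=0$.

Next we derive an equation for $\varphi$. Let $\mathsf Np=\nabla\cdot(xp)$, so
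that $q\varphi=-\mathsf Nq$ and $\partial_tq=(\mathsf N+\Delta)q$. The relation
$\Delta\mathsf N=\mathsf N\Delta+2\Delta$ gives
$(\partial_t-\mathsf N-\Delta)(q\varphi)=2\Delta q$, that is,
\[
\sD\varphi=q^{-1}\nabla\cdot(q\nabla\varphi)+F,\qquad
F=2\Delta q/q,\qquad\|F_r\|_r\le C\sqrt d/r .
\]
The last bound follows from \eqref{eq:tweedie}. Let $w$ be either $\varphi$ or
$\varphi-g$. For a smooth cutoff $\chi(x)=\chi_1(x/\lambda)$, with $\chi_1=1$
near the origin,
\[
\frac{\td}{\td r}\int\chi^2w^2q
=\int\Bigl(2\chi^2(wF-\nabla w\cdot\nabla\varphi)
+w^2v\cdot\nabla(\chi^2)-4\chi w\nabla\chi\cdot\nabla\varphi\Bigr)q .
\]
On compact time intervals in $(0,2]$, the function $v\cdot\nabla(\chi^2)$ is
bounded uniformly in $\lambda\ge1$ and tends to zero pointwise. For
$w=\varphi$, absorbing the last term by Young's inequality shows that $Q$ is
locally integrable. We may then let $\lambda\to\infty$ for both choices of $w$,
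and obtain, in integrated form,
\begin{equation}\label{eq:energy}
\frac{\td}{\td r}\|w_r\|_r^2=2\,\E_{q_r}[wF-\nabla w\cdot\nabla\varphi].
\end{equation}

For $w=\varphi$, \eqref{eq:phi} and \eqref{eq:energy} give
$2\int_t^2Q\le Cd/t+C\int_t^2d\,r^{-3/2}\td r\le Cd/t$. For $w=\varphi-g$, we
have $w_u=0$ and $2\,\E_{q_r}[\nabla w\cdot\nabla\varphi]\le3Q(r)+3Q(u)$. So the
finite number $L=\sup_{t\le r\le u}\|w_r\|_r$ satisfies
\[
L^2\le3\int_t^uQ+3(u-t)Q(u)+CL\sqrt d\,(u-t)/t,
\]
which proves the claim.
\end{proof}

Squared increments of $\varphi$ along the PF-ODE are thus controlled by the
energy, just as It\^o's isometry would control them along the reverse diffusion.
The Lipschitz bound was used only in the noising direction, where it holds for
all data.

\begin{lemma}\label{lem:local2}
Under Assumption~\ref{ass}, if $hd\le1$ and $h\le t\le1-h$, then
\[
\cE(t,h)\le Ch\Bigl(\int_t^{t+2h}Q\Bigr)^{1/2}+C\frac{h^2d}{t}.
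\]
\end{lemma}

\begin{proof}
Let $J=\int_t^{t+2h}Q$, and choose $u\in[t+h,t+2h]$ with $Q(u)\le J/h$. With $g$
as in Lemma~\ref{lem:qv}, take $R=1+\theta g$. This equals one at both ends of
the step. At the current time $r$, \eqref{eq:res} becomes
\[
\cR=q_r\,\dot\theta\,(g-\varphi-\theta\sA g).
\]
Lemma~\ref{lem:qv}, \eqref{eq:phi} and $\E_{q_r}\|x\|^2\le d$ give
\[
\|g_r-\varphi_r\|_r\le C\sqrt J+\frac{Ch\sqrt d}{t},\qquad
\|\sA g_r\|_{L^1(q_r)}\le\|\varphi_r\|_r\|g_r\|_r+\sqrt d\,\|\nabla g_r\|_r
\le\frac{Cd}{t}+C\sqrt{\frac{dJ}{h}}.
\]
By Lemma~\ref{lem:duhamel} and \eqref{eq:var},
$\cE(t,h)\le Ch(\sqrt J+hd/t+\sqrt{hdJ})$. Now use $hd\le1$.
\end{proof}

\section{Total variation error of the samplers}
\subsection{Main TV error bound}
We use Lemma~\ref{lem:local2} near the data and Lemma~\ref{lem:local} farther
away.

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{ass}, every scheme satisfies, for all $d,T\ge1$,
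\[
\TV(\nu_T,\mu)\le C\log(2d)\sqrt{d/T}.
\]
\end{theorem}

\begin{proof}
We may assume $hd\le1$, since otherwise the bound is trivial.
Lemmas~\ref{lem:local} and~\ref{lem:gamma} with $j=0$ give
$\cE(0,h)\le C\sqrt{hd}$.

Consider the steps with $N\le n<2N$, where $N$ is a power of two. The intervals
$[nh,(n+2)h)$ cover each point at most twice. By Lemma~\ref{lem:local2},
Cauchy--Schwarz and Lemma~\ref{lem:qv},
\begin{equation}\label{eq:block}
\sum_{N\le n<\min\{2N,T\}}\cE(nh,h)
\le Ch\sqrt N\Bigl(\frac{d}{Nh}\Bigr)^{1/2}+Chd\le C\sqrt{hd}.
\end{equation}
We apply this to the at most $1+2\log_2d$ blocks with $N\le d^2$. For the
remaining steps, Lemma~\ref{lem:local} with $j=1$ and Lemma~\ref{lem:gamma} give
\[
\sum_{d^2<n<T}\cE(nh,h)\le C\sum_{n>d^2}h^2\Bigl(\frac{d}{nh}\Bigr)^{3/2}
\le C\sqrt{hd}.
\]
The result follows from \eqref{eq:tele}.
\end{proof}

The theorem also identifies the error of a sampler that keeps its last
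dilation.

\begin{corollary}\label{cor:last}
Under Assumption~\ref{ass},
\[
\bigl|\TV(\bar\nu_T,\mu)-\TV\bigl((e^{a_m/T})_\#\mu,\mu\bigr)\bigr|
\le C\log(2d)\sqrt{d/T}.
\]
If $a_m\ne0$ and $\mu$ is carried by the unit sphere, then
$\TV(\bar\nu_T,\mu)=1$ for every $T$.
\end{corollary}

\begin{proof}
The first claim follows from the triangle inequality and
Theorem~\ref{thm:upper}. For the second, Theorem~\ref{thm:class} shows that
$\bar\nu_T$ is carried by the sphere of radius $e^{a_m/T}$.
\end{proof}

The argument tolerates a learned score, with no hypothesis on the numerical
density. Fix $0<\delta\le h\min_{i<m}c_i$. Let $\hat s$ be smooth, with at most
linear growth in $x$, on $\R^d\times[\delta,1]$. Put
$\varepsilon_{\rm score}(t)=\|\hat s-s\|_t$ and
$\varepsilon_{\rm Jac}(t)=\|\nabla\hat s-\nabla s\|_t$, where matrices carry the
Frobenius norm.

\begin{corollary}
Under Assumption~\ref{ass}, let $\hat\nu$ be the output of the scheme run with
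$\hat s$, with the last score flow stopped at $\delta$. Then, with $C$
independent of $\delta$,
\[
\TV(\hat\nu,q_\delta)\le C\log(2T)\sqrt{d/T}
+C\int_\delta^1\Bigl(\varepsilon_{\rm Jac}(t)
+\frac{\varepsilon_{\rm score}(t)}{\sqrt t}\Bigr)\td t .
\]
\end{corollary}

\begin{proof}
Assume $hd\le1$. Use $R=1$ on the last step and the trial ratio of
Lemma~\ref{lem:local2} on all others, so that \eqref{eq:block} gives the first
term. These ratios satisfy $\|R\|_r\le C$ and $\|\nabla R\|_r\le C/\sqrt r$,
because $hJ\le Chd/t\le C/r$. With $\zeta=\hat s-s$, the residual gains the term
$-\dot t\,\nabla\cdot(Rq\zeta)$, and
\[
\|\nabla\cdot(Rq\zeta)\|_{L^1}
\le\|R\|_r\|\nabla\cdot\zeta+s\cdot\zeta\|_r+\|\nabla R\|_r\|\zeta\|_r .
\]
For compactly supported $\zeta$, two integrations by parts and
\eqref{eq:tweedie} give
\[
\|\nabla\cdot\zeta+s\cdot\zeta\|_r^2
=\E_{q_r}\bigl[\mathrm{tr}\bigl((\nabla\zeta)^2\bigr)
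-\zeta^\top(\nabla s)\zeta\bigr]
\le\|\nabla\zeta\|_r^2+\sigma_r^{-2}\|\zeta\|_r^2 .
\]
The inequality extends to our $\zeta$ by cutoffs and Fatou's lemma. The path
crosses almost every time at most $m$ times, which gives the second term.
\end{proof}

\subsection{Graded grids and smoother data}
The order $1/2$ is caused by the steps near time zero. Refining the grid there
recovers the classical order, even for singular data.

\begin{theorem}\label{thm:graded}
Let the scheme have order $K$, and suppose that
$(\E\|Y\|^{2K+2})^{1/(2K+2)}\le\kappa\sqrt d$. On the grid $t_n=(n/T)^{2K+1}$,
\[
\TV(\nu_T,\mu)\le C\,d^{K+1/2}/T^K,
\]
where $C$ depends only on the scheme and $\kappa$.
\end{theorem}

\begin{proof}
The last step contributes at most $C\sqrt{d\,t_1}=C\sqrt d\,T^{-K-1/2}$. For
$n\ge1$ we have $h_n\le Ct_n/n$, so Lemmas~\ref{lem:local} and~\ref{lem:gamma}
give
\[
\cE(t_n,h_n)\le Ch_n^{K+1}(d/t_n)^{K+1/2}
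\le Cd^{K+1/2}\,T^{-K-1/2}\,n^{-1/2}.
\]
Sum over $n$ in \eqref{eq:tele}.
\end{proof}

On the uniform grid, a higher order requires smoother data. For $\beta>0$, let
$\mathcal H_\beta$ be the set of laws with a density $\rho$ relative to
$\mathcal N(0,I)$ such that $\rho\ge\frac12$ and $\|\rho\|_{C^\beta}\le2$. For
integer $\beta$, we read $C^\beta$ as $C^{\beta-1,1}$.

\begin{theorem}\label{thm:holder}
Let the scheme have order $K$ and $a_m=0$, and let $0<\beta<2K-1$. Then
\[
\sup_{\mu\in\mathcal H_\beta}\TV(\nu_T,\mu)\le C\,T^{-(1+\beta)/2},
\]
where $C$ depends on the scheme, $\beta$ and $d$.
\end{theorem}

\begin{proof}
The density of $q_t$ relative to $\mathcal N(0,I)$ is
$e^{\psi_t(x)}=\E\rho(\alpha_tx+\sigma_t\xi)\ge\frac12$. By Gaussian smoothing,
its derivatives of order $i$ are $O(t^{-(i-\beta)_+/2})$. Since
$\sum_l(i_l-\beta)_+\le(\sum_li_l-\beta)_+$, the same bound holds for every
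product of spatial derivatives of $\psi$ of total order at most $i$. We have
\[
\varphi=\|x\|^2-d-x\cdot\nabla\psi,\qquad v=-\nabla\psi,\qquad
\partial_t\psi=\Delta\psi+\|\nabla\psi\|^2-x\cdot\nabla\psi .
\]
So $\sA$ raises the total order by at most one and $\sD$ by at most two, with
coefficients polynomial in $x$. Therefore
\begin{equation}\label{eq:holder}
\Gamma_j(t)\le C\,t^{-(2j-1-\beta)_+/2}.
\end{equation}
By Lemma~\ref{lem:local} with $j=K$, the steps $n\ge1$ contribute at most
$Ch^{K+1}\sum_{n\ge1}(nh)^{-(2K+1-\beta)/2}\le Ch^{(1+\beta)/2}$. For the last
step, choose $j$ with $2j-1<\beta\le2j+1$. Then $\Gamma_1,\dots,\Gamma_j$ are
bounded, $\Gamma_{j+1}$ is integrable, and Lemma~\ref{lem:local} again gives
$Ch^{(1+\beta)/2}$.
\end{proof}

\section{Examples and lower bounds}
We now show that the rates on the uniform grid are attained for every scheme.
The examples are Gaussians carrying stripes of width about $\sqrt h$. The stripes
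form during the last few steps, and the offset $\theta$ displaces them.

\subsection{Setup}
Let $a_*=0$ when we consider $\nu_T$, and $a_*=a_m$ when we consider
$\bar\nu_T$. Take a frequency $\omega=\sqrt{k/h}$ with $k\ge1$. Adding the
contributions of the score flows and the dilations in the last $N$ steps gives
\begin{equation}\label{eq:Lambda}
\int e^{-\omega^2t}\,\td\theta=h\bigl(\Lambda(k)+O(e^{-N})\bigr),\qquad
\Lambda(k)=a_*-\frac1k
+\sum_{\substack{n\ge0,\ 0\le i\le m\\(n,i)\ne(0,m)}}a_ie^{-k(n+c_i)} .
\end{equation}
The last sum is $O(e^{-ck})$, because $c_i>0$ for $i<m$. Hence there is
$k_0\ge1$ such that $|\Lambda|\ge c>0$ on $[k_0,4k_0]$, for both values of
$a_*$. No order condition can prevent this.

\begin{lemma}\label{lem:stripes}
Let $d=1$, $\omega=\sqrt{k_0T}$ and
$\mu=(1+\epsilon\sin\omega x)\,\mathcal N(0,M^2)$. There is
$\epsilon_0\in(0,\frac12)$, depending only on the scheme, such that for
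$0<\epsilon\le\epsilon_0$ and $1\le M\le\epsilon_0\sqrt T$,
\[
\TV(\nu,\mu)\ge c\,\epsilon M/\sqrt T,\qquad\nu\in\{\nu_T,\bar\nu_T\}.
\]
\end{lemma}

\begin{proof}
Let $V_t=\alpha_t^2M^2+\sigma_t^2$. Write $\gamma_t^\theta$ for the density of
$\mathcal N(0,e^{2\theta}V_t)$, and $\gamma_t=\gamma_t^0$. Gaussian conditioning
gives $q_t=\gamma_t+w_t$, where
\[
w_t=\epsilon\eta_t\gamma_t\sin\omega_tx,\qquad
\eta_t=\exp\Bigl(-\frac{\omega^2M^2\sigma_t^2}{2V_t}\Bigr),\qquad
\omega_t=\frac{\omega\alpha_tM^2}{V_t}.
\]
Everything is smooth up to $t=0$. Since $\alpha_t^2\le V_t/M^2\le1$, we have,
uniformly in $M$,
\[
\omega_t=\omega(1+O(t)),\qquad\eta_t\le e^{-\omega^2t/3},\qquad
|\eta_t-e^{-\omega^2t}|\le C\omega^2t^2e^{-\omega^2t/3}.
\]
By \eqref{eq:var} and \eqref{eq:Lambda}, integration over the whole path gives
\begin{equation}\label{eq:eta}
\int\eta_t(t+h)^j\bigl(|\td t|+|\td\theta|\bigr)\le Ch^{j+1}\quad(j=0,1),\qquad
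\int\eta_t\,\td\theta=h\bigl(\Lambda(k_0)+O(h)\bigr).
\end{equation}

The velocity is $v=(V_t^{-1}-1)x-\ell$, where
$\ell=\partial_x\log(q_t/\gamma_t)$ satisfies $|\ell|\le C\epsilon\omega\eta_t$
and $|\partial_x\ell|\le C\epsilon\omega^2\eta_t$. When $\ell=0$, the sampler
transports $\gamma_t^\theta$ exactly. Thus the trial density
$p=q_t+\gamma_t^\theta-\gamma_t$ has the residual
\[
\cR=\dot\theta\,\partial_x(xw_t)
-\dot t\,\partial_x\bigl((\gamma_t^\theta-\gamma_t)\ell\bigr).
\]
The function $\gamma_t^\theta-\gamma_t$ and its derivative have $L^1$ norm
$O(h)$. By \eqref{eq:eta}, the second term of $\cR$ has total integral
$O(\epsilon h)$ in absolute value.

We test against $f(x)=\sin(x/M)\cos\omega x$. This function is odd, so it
integrates to zero against $\gamma_0^\theta-\gamma_0$. Lemma~\ref{lem:duhamel}
gives
\begin{equation}\label{eq:test}
\int f\,\td(\mu-\nu)
=\int\td\theta\int(f\circ\Xi_\tau)\,\partial_x(xw_t)\,\td x+O(\epsilon h).
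\end{equation}
At time $t$, the remaining path has length $O(t+h)$. By \eqref{eq:path},
\eqref{eq:eta} and Gr\"onwall's inequality,
$|\Xi_\tau(x)-x|\le C(t+h)|x|+C\epsilon/\omega$. Therefore
\[
|f\circ\Xi_\tau-f|\le C\omega(t+h)|x|+C\epsilon .
\]
Next, $\|(x\gamma_t)'\|_{L^1}\le2$, $\|x(\gamma_t-\gamma_0)\|_{L^1}\le CMt$ and
$|\cos\omega_tx-\cos\omega x|\le C\omega t|x|$. Since $\omega^2M^2h\ge1$, these
give
\[
\bigl\|\partial_x(xw_t)-\epsilon\eta_t\omega x\gamma_0\cos\omega x\bigr\|_{L^1}
\le C\epsilon\eta_t\,\omega^2M^2(t+h).
\]
Finally, $\int x\gamma_0\sin(x/M)\cos^2(\omega x)\,\td x
=M/(2\sqrt e)+O(1/\omega)$. So the inner integral in \eqref{eq:test} is
\[
\epsilon\eta_t\omega M\Bigl(\frac1{2\sqrt e}
+O\bigl(\epsilon+\omega M(t+h)\bigr)\Bigr).
\]
Integrating with \eqref{eq:eta}, we obtain
\[
\int f\,\td(\mu-\nu)=\epsilon\omega Mh\Bigl(\frac{\Lambda(k_0)}{2\sqrt e}
+O\bigl(\epsilon+M\sqrt h\bigr)\Bigr).
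\]
Since $|f|\le1$, a small $\epsilon_0$ proves the lemma.
\end{proof}

\subsection{Sharpness of the bounds}

\begin{theorem}\label{thm:lower}
For every scheme there is $T_0$ such that the following hold for all $d\ge1$.
\begin{enumerate}
\item For $T\ge T_0$, some centered $\mu$ satisfying Assumption~\ref{ass} has
$\TV(\nu_T,\mu)\ge c\min\{1,\sqrt{d/T}\}$.
\item For $\beta>0$ and $T\ge T_0$, some $\mu\in\mathcal H_\beta$ has both
$\TV(\nu_T,\mu)$ and $\TV(\bar\nu_T,\mu)$ at least $c_\beta T^{-(1+\beta)/2}$.
\item For $0<\beta<1$, there is one fixed $\mu\in\mathcal H_\beta$ with
$\TV(\nu_T,\mu)\ge c_\beta T^{-(1+\beta)/2}$ for all large $T$.
\end{enumerate}
\end{theorem}

\begin{proof}
On a product law, the sampler acts separately on each factor. It therefore
suffices to bound the error in the first coordinate. For 1), use
Lemma~\ref{lem:stripes} with $\epsilon=\epsilon_0$,
$M=\min\{\sqrt d,\epsilon_0\sqrt T\}$ and $T_0=\epsilon_0^{-2}$, and set the
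other coordinates to zero. For 2), take $M=1$ and let $\epsilon$ be a small
multiple of $\omega^{-\beta}$, with the other coordinates standard Gaussian.

For 3), take the Weierstrass density
$\rho=1+\epsilon\sum_{j\ge1}2^{-j\beta}\sin(2^jx_1)$. It belongs to
$\mathcal H_\beta$ for a small fixed $\epsilon$. We work in dimension one and
let constants depend on $\beta$. In the notation of Theorem~\ref{thm:holder},
\begin{equation}\label{eq:weier}
e^{\psi_t(x)}=1+\epsilon\sum_{j\ge1}2^{-j\beta}e^{-4^j\sigma_t^2/2}
\sin(2^j\alpha_tx).
\end{equation}
Choose a power of two $\omega$ with $k=\omega^2h\in[k_0,4k_0]$, and fix an
integer $N$. By \eqref{eq:holder} and Lemma~\ref{lem:local} with $j=1$,
restarting the sampler from $q_{Nh}$ changes its output by at most
$CN^{-(1-\beta)/2}h^{(1+\beta)/2}$ in TV distance.

Let $\nu'$ be the restarted output, and put $f=\sin x\cos\omega x$. Apply
Lemma~\ref{lem:duhamel} with $R=1$ and let the final time tend to zero, which is
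allowed because $\Gamma_1$ is integrable. We obtain
\[
\int f\,\td(\nu'-\mu)=\int\E_{q_t}[\varphi\,(f\circ\Xi_\tau)]\,\td\theta .
\]
Here $|v|\le Ct^{-(1-\beta)/2}$ and $|\varphi|\le C(1+x^2)t^{-(1-\beta)/2}$. In
particular, $|\Xi_\tau(x)-x|\le C_N(1+|x|)h^{(1+\beta)/2}$. Replacing
$f\circ\Xi_\tau$ by $f$ thus costs at most
$C_N\omega h^{1+\beta}=o(h^{(1+\beta)/2})$.

Integration by parts gives $\E_{q_t}[\varphi f]=\E_{q_t}[xf']$. Insert
\eqref{eq:weier}. By the decay of Gaussian Fourier integrals, all terms other
than $2^j=\omega$ together contribute $O(e^{-c\omega^2})$. Since
$\omega(1-\alpha_t)\to0$ uniformly for $t\le Nh$, we get, uniformly in that
range,
\[
\E_{q_t}[xf']=-\frac{\epsilon\,\omega^{1-\beta}}{2\sqrt e}
\bigl(e^{-\omega^2t}+o(1)\bigr).
\]
Now \eqref{eq:Lambda} yields
\[
\TV(\nu_T,\mu)\ge\bigl(c-Ce^{-N}-CN^{-(1-\beta)/2}-o(1)\bigr)h^{(1+\beta)/2}.
\]
Choose $N$ large, and then $T$ large.
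\end{proof}

\subsection{Discussion}
Part 1) and Theorem~\ref{thm:upper} prove \eqref{eq:main}. Part 3) shows that no
exponent above $1/2$ is valid for all data, even if the constant may depend on
the data law. Part 2) shows that Theorem~\ref{thm:holder} is exact. For
$\beta=2$, the scores are Lipschitz uniformly in $t\in[0,1]$, yet every scheme
has worst-case order at most $3/2$. Second order on the uniform grid requires
$\beta\ge3$. This does not conflict with the second-order behavior observed for
Gaussian data in \cite{LLG}, but it shows that the constant in a second-order
splitting bound must involve more than the Lipschitz constant of the score.

\section{Conclusion}
Splitting the PF-ODE into its linear flow and its score flow converges in total
variation for every data law with finite second moment, provided that the score
flow comes last. On a uniform grid, all schemes share the worst-case error
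$\sqrt{d/T}$ up to a factor $\log(2d)$. Their classical order returns on a
graded grid, and is regained at half an order per derivative as the data become
smoother.

We do not know whether the factor $\log(2d)$ is necessary, and we do not claim
that the power of $d$ in Theorem~\ref{thm:graded} is optimal. The cost of
approximating the score flows by an inner solver is a separate question that we
have not addressed.

\begin{thebibliography}{99}
\bibitem{Song} Y.~Song, J.~Sohl-Dickstein, D.~P. Kingma, A.~Kumar, S.~Ermon and
B.~Poole. Score-based generative modeling through stochastic differential
equations. In \emph{ICLR}, 2021.
\bibitem{Benton} J.~Benton, V.~De~Bortoli, A.~Doucet and G.~Deligiannidis.
Nearly $d$-linear convergence bounds for diffusion models via stochastic
localization. In \emph{ICLR}, 2024.
\bibitem{Li24} G.~Li, Y.~Wei, Y.~Chi and Y.~Chen. A sharp convergence theory for
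the probability flow ODEs of diffusion models. arXiv:2408.02320.
\bibitem{Li25} G.~Li, Y.~Zhou, Y.~Wei and Y.~Chen. Faster diffusion models via
higher-order approximation. arXiv:2506.24042.
\bibitem{Jain} N.~Jain and Z.~Yin. Second order diffusion sampling with linear
dimension dependence under minimal assumptions. arXiv:2612.41754.
\bibitem{CCDR} F.~Chen, S.~Chewi, C.~Daskalakis and A.~Rakhlin. High-accuracy
sampling for diffusion models and log-concave distributions. arXiv:2602.01338.
\bibitem{Settling} F.~Chen, S.~Chen, S.~Chewi, J.~Lu, L.~Wang and M.~S. Zhang.
Settling the query complexity of diffusion model sampling. arXiv:2612.31494.
\bibitem{Wan} Z.~Wan, Q.~Wang, G.~Mishne and Y.~Wang. Elucidating flow matching
ODE dynamics via data geometry and denoisers. In \emph{ICML}, 2025.
\bibitem{Zhang} S.~Zhang. Asymptotic preservation and uniform accuracy of
diffusion and flow-matching samplers. arXiv:2607.04113.
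\bibitem{LLG} P.~Liu, Z.~Liu and Y.~Gu. Operator splitting based diffusion
samplers and improved convergence analysis. arXiv:2601.17375.
\bibitem{Lions} J.-L. Lions. \emph{\'Equations diff\'erentielles
op\'erationnelles et probl\`emes aux limites}. Springer, 1961.
\bibitem{KM} Y.-H. Kim and E.~Milman. A generalization of Caffarelli's
contraction theorem via (reverse) heat flow. \emph{Math. Ann.}, 354, 2012.
\bibitem{JL} T.~Jahnke and C.~Lubich. Error bounds for exponential operator
splittings. \emph{BIT}, 40, 2000.
\bibitem{EO} L.~Einkemmer and A.~Ostermann. Overcoming order reduction in
diffusion-reaction splitting. Part 1: Dirichlet boundary conditions.
\emph{SIAM J. Sci. Comput.}, 37, 2015.
\bibitem{Burgarth} D.~Burgarth, P.~Facchi, A.~Hahn, M.~Johnsson and K.~Yuasa.
Strong error bounds for Trotter and Strang-splittings and their implications for
quantum chemistry. \emph{Phys. Rev. Research}, 6, 2024.
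\bibitem{Suzuki} M.~Suzuki. Fractal decomposition of exponential operators with
applications to many-body theories and Monte Carlo simulations.
\emph{Phys. Lett. A}, 146, 1990.
\end{thebibliography}
\end{document}
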